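# A Johnson–Lindenstrauss Lemma for Description Length: Gaussian Mixture Priors under Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularizer of Sefidgaran, Zaidi and Krasnowski scores a representation by the cost of describing it with a learned Gaussian mixture. We show that this cost bounds the number of dimensions needed to measure it. If the latent means have description length $L$ per example, a random projection to $O(L/\varepsilon+\varepsilon^{-2}\log(1/\varepsilon))$ dimensions preserves the optimal cost $\mathcal R$ up to $\varepsilon(1+\mathcal R)$, even though the mixture is refitted after projecting. Since $\mathcal R$ is the Lagrangian of Shannon's quadratic rate–distortion function, this is a dimension reduction theorem for the lossy compression of an arbitrary source. It does not depend on the ambient dimension, the sample size or the number of components. Its leading term is linear in $1/\varepsilon$, whereas distances and $k$-means require $\varepsilon^{-2}$, and no oblivious linear map improves this term. For sources of intrinsic dimension $\Delta$, projecting to $k$ dimensions loses about $\Delta^2/(4k)$ nats at most, with a sharp constant. We also show that the mixture fitted in the projected space lifts to a nearly optimal one, and that both coordinates of the information plane are preserved.

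## 1 Introduction

A long-standing hypothesis in learning theory is that compressed representations generalize well. Compression has been measured by mutual information (Tishby et al., 1999; Alemi et al., 2017), by the clustering of the latent vectors (Amjad and Geiger, 2020; Adilova et al., 2026), and by their minimum description length, or MDL (Sefidgaran et al., 2023). Sefidgaran et al. (2025) bound the generalization error by the MDL of the latent variables. They turn this bound into a regularizer by fitting a Gaussian mixture prior during training.

None of these measures refers to the dimension of the representation. Sefidgaran et al. (2025, Appendix D) suggest evaluating their regularizer after projecting the latent vectors. This raises a basic question: *how many dimensions does it take to see how compressible a representation is?* The difficulty is that the prior is fitted after the projection is drawn. It may have arbitrarily many components and can exploit every cluster that the projection creates by accident.

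**Contributions.** We answer the question for every law of the latent means with a finite second moment.

- A projection to $k$ dimensions changes the optimal regularizer by a fraction $2L/k$, plus a fluctuation of order $\sqrt{\log k/k}\,(1+\mathcal R)$ (Theorem 1). For $N$ examples, $L\le\log N$.
- For a source of intrinsic dimension $\Delta$, the leading error is $\Delta^2/(4(k-\Delta))$ nats, however large the rate is (Theorem 2). The order of both bounds and the constant $1/4$ are optimal among oblivious linear maps (Theorem 3).
- Responsibilities fitted in the projected space, followed by one update of the centers in the original space, give a nearly optimal prior (Theorem 4).
- The exact KL regularizer and the information about any label change by $O((1+\mathbb E\ell^2)/k)$ in expectation, where $\ell$ is the description length of an example (Theorem 5). The MDL generalization bound can be evaluated in the projected space (Corollary 1).

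Three lines of earlier work are closest. The first preserves geometry. Keeping all distances among $N$ points takes $\Theta(\varepsilon^{-2}\log N)$ dimensions (Johnson and Lindenstrauss, 1984; Larsen and Nelson, 2017). Dasgupta (1999) used projections to learn separated Gaussian mixtures. For $k$-means with $M$ centers, Makarychev et al. (2019) proved that $O(\varepsilon^{-2}\log(M/\varepsilon))$ dimensions suffice; see also Becchetti et al. (2019). For facility location, $\tilde O(\varepsilon^{-2})$ times the doubling dimension suffices (Huang et al., 2025). A linear dependence on $1/\varepsilon$ is known for regression and low-rank approximation (Sarlós, 2006; Clarkson and Woodruff, 2009). We know of no such result for mixtures or for rate–distortion.

The second line shows that typical projections preserve fractal dimensions (Marstrand, 1954; Hunt and Kaloshin, 1997). It concerns growth exponents as the resolution tends to zero. Theorem 2 controls the description length itself at a fixed resolution.

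The third line computes the limiting mutual information of noisy projections of i.i.d. signals (Reeves and Pfister, 2016; Barbier et al., 2016), with extensions postulated by Reeves (2017). There the observation channel is fixed. In Theorems 1–4 it is optimized after the projection is known.

**Notations.** Logarithms are natural. We write $a\lesssim b$ or $a=O(b)$ when $a$ is at most a universal constant times $b$. If $X\sim\nu$, then $A\nu$ is the law of $AX$. The Donsker–Varadhan inequality is $\mathbb E_Pf\le D_{KL}(P\|P')+\log\mathbb E_{P'}e^f$.

## 2 Problem setup

**Latent variables.** The encoder outputs $U=X+Z$, where $X\in\mathbb R^d$ is the latent mean and $Z\sim\mathcal N(0,I)$ is independent. Any other fixed isotropic variance reduces to this one by rescaling. The law $\nu$ of $X$ may be empirical, class-conditional or a population law. We assume only $\mathbb E\|X\|^2<\infty$.

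**Description length.** A *prior* is a probability measure $Q$ on the centers of the mixture $Q*\mathcal N(0,I)$. The description length and the responsibilities of a point $x$ are
$$\ell_Q(x)=-\log\int e^{-\|x-c\|^2/2}Q(dc),\qquad \gamma_x(dc)=e^{\ell_Q(x)-\|x-c\|^2/2}Q(dc).$$
Up to rescaling, these are the lossy regularizer and the attention weights of Sefidgaran et al. (2025, Section 4.2) with fixed variances. The Gibbs variational principle gives
$$\ell_Q(x)=\min_\gamma\Big\{D_{KL}(\gamma\|Q)+\tfrac12\int\|x-c\|^2\gamma(dc)\Big\},\tag{1}$$
with minimizer $\gamma_x$. Also, $D_{KL}(\mathcal N(x,I)\|Q*\mathcal N(0,I))\le\ell_Q(x)$ (Hershey and Olsen, 2007).

**Optimal regularizers.** Define
$$\mathcal R(\nu)=\inf_Q\mathbb E\,\ell_Q(X)=\inf_{P_{C|X}}\Big\{I(X;C)+\tfrac12\mathbb E\|X-C\|^2\Big\},\tag{2}$$
where the equality follows from (1). This is the rate–distortion Lagrangian. Up to an additive constant, it is also the negative maximum log-likelihood over all Gaussian location mixtures. Using the exact KL-divergence in place of $\ell_Q$ gives the optimal value $\mathcal I(\nu)=I(X;X+Z)\le\mathcal R(\nu)$.

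We use the following form of the classical optimality conditions (Csiszár, 1974; Lindsay, 1983).

**Lemma 1.** *An optimal prior $Q^*$ exists. With $\ell=\ell_{Q^*}$, for all $c\in\mathbb R^d$ and $u>0$,*
$$\int e^{\min(u,1)\ell(x)-u\|x-c\|^2/2}\,\nu(dx)\le1.\tag{3}$$
*If $C$ is drawn from the responsibilities of $X$, then $C\sim Q^*$. The law of $X$ given $C=c$ is $e^{\ell(x)-\|x-c\|^2/2}\nu(dx)$, and its covariance is at most $I$.*

**Projection.** $G$ is a $k\times d$ matrix with i.i.d. $\mathcal N(0,1/k)$ entries, independent of $X$. For a failure probability $\delta\in(0,1]$, put
$$\rho=\sqrt{\log(2k/\delta)/k}.$$

## 3 Dimension reduction bounds

### 3.1 Bound in terms of the description length

**Theorem 1.** *Suppose $\rho\le1/8$. With probability at least $1-\delta$,*
$$\big|\mathcal R(G\nu)-\mathcal R(\nu)\big|\le\mathbb E\min\Big\{\ell(X),\frac{2\ell(X)^2}{k}\Big\}+5\rho\,\big(1+\mathcal R(\nu)\big).$$
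*Moreover,*
$$0\le\mathcal R(\nu)-\mathbb E\,\mathcal R(G\nu)\le\mathbb E\min\Big\{\ell(X),\frac{2\ell(X)^2}{k}\Big\}+5\rho\,\mathcal R(\nu)+\frac1k.$$

Let $L=\mathbb E\ell^2/\mathbb E\ell$, the size-biased mean description length. The error is at most $\varepsilon(1+\mathcal R(\nu))$ for
$$k=O\Big(\frac L\varepsilon+\frac1{\varepsilon^2}\log\frac1{\varepsilon\delta}\Big).$$

The proof is in Appendices B.2 and B.3. We draw several points from one component of the mixture fitted to $G\nu$. These points depend on $G$, and a change of measure charges us their mutual information with $G$. However, describing each point from its predecessors becomes cheaper by exactly this amount once $G$ is averaged out. The two terms cancel, which is why no term of order $\sqrt{L/k}$ appears. The expectation over $G$ is then an explicit determinant.

Charging adaptivity to mutual information is the method of Russo and Zou (2016) and Xu and Raginsky (2017). Replacing a center by a sample mean goes back to Inaba et al. (1994).

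We add four remarks.

1. *Bounding $L$.* If $\nu$ is uniform on $N$ points, then (3) with $u=1$ and $c=x$ gives $\ell(x)\le\log N$. For any prior $Q$, integrating (3) gives $\mathbb Ee^{\ell-\ell_Q}\le1$, so $\mathbb E\ell^2\le2\mathbb E\ell_Q^2+4$.
2. *The ordinary mean cannot replace $L$.* Give mass $1/d$ to $\mathcal N(0,I_d)$ and the rest to the origin. Then $\mathcal R(\nu)=1/2$, while $\mathbb E\mathcal R(G\nu)\to0$ as $d\to\infty$ with $k$ fixed.
3. *Hard clustering behaves differently.* For $N$ orthonormal points and $N-1$ centers, the $k$-means cost is proportional to the smallest squared distance. For $k\ge\log N$, the matrix $G$ typically shrinks this distance by a fraction of order $\sqrt{\log N/k}$.
4. *Orthogonal projections.* Theorems 1 and 2 also hold for a uniformly random orthogonal projection scaled by $\sqrt{d/k}$ (Appendix B.4).

### 3.2 Bound in terms of the intrinsic dimension

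At fine resolution, even a low-dimensional representation has a large description length. The following parameter handles this case.

**Definition 1 (Description dimension).** $\Delta(\nu)$ is the smallest $\Delta\in[0,\infty]$ such that
$$\int e^{\ell(x)-s\|x-c\|^2/2}\nu(dx)\le s^{-\Delta/2}\quad\text{for all }c\in\mathbb R^d,\ s\in(0,1).$$

**Lemma 2.** *$\Delta(\nu)$ is bounded by each of the following:*

- *(i) $2\operatorname{ess\,sup}\ell$;*
- *(ii) the affine dimension of the support of $\nu$;*
- *(iii) $12\kappa$, if $\kappa\ge2$ and every ball in the support can be covered by $2^\kappa$ balls of half its radius.*

**Theorem 2.** *Suppose $\rho\le1/8$ and $\Delta=\Delta(\nu)\le k/2$. With probability at least $1-\delta$,*
$$\big|\mathcal R(G\nu)-\mathcal R(\nu)\big|\le\frac{\Delta^2}{4(k-\Delta)}+O\big(\rho(1+\Delta)\big).$$

Bounds (ii) and (iii) do not change when $X$ is rescaled. So for a source of doubling dimension $\kappa\ge2$, any $k\gg\kappa^2\log\kappa$ preserves $\mathcal R$ to within $o(1)$ nats, at any chosen resolution. No smoothness or separation is needed.

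### 3.3 Lower bound

**Theorem 3.** *Let $1\le r\le k$, and let $d$ be sufficiently large in terms of $k$. Let $A$ be any random $k\times d$ matrix with $\mathbb EA^\top A\preceq I$.*

*(a) There is a Gaussian law $\nu$, with $\mathcal R(\nu)$ and $L$ both of order $r$, such that $\mathcal R(\nu)-\mathbb E\mathcal R(A\nu)\gtrsim r^2/k$. The same statement holds for $\mathcal I$.*

*(b) There is a Gaussian law $\nu$ with $\Delta(\nu)=r$ such that $\mathcal R(\nu)-\mathbb E\mathcal R(A\nu)\ge r(r-1)/(4k)$.*

Thus $\Omega(L/\varepsilon)$ dimensions are necessary. The constant $1/4$ in Theorem 2 is sharp when $\sqrt{k\log k}\ll\Delta\ll k$.

## 4 Regularization in the projected space

### 4.1 Learning the prior

The projection also preserves enough to recover a good prior. Let $Q_G$ be optimal for $G\nu$, and draw $C$ from the responsibilities of $GX$. Let $\hat Q_G$ be the law, given $G$, of $\mathbb E[X\mid C,G]$. This prior keeps the fitted weights and moves each center to the responsibility-weighted average of the original latent means. That is the center update of the EM algorithm, which Sefidgaran et al. (2025) also use.

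**Theorem 4.** *There is a universal constant $K_0$ with the following property. Suppose some prior satisfies $\ell_Q(X)\le\Lambda$ almost surely, where $\Lambda\ge1$ and $k\ge K_0\Lambda$. With $\varepsilon=\Lambda/k+1/\sqrt k$,*
$$\mathbb E\,\ell_{\hat Q_G}(X)-\mathcal R(\nu)\lesssim\Lambda\,\varepsilon\sqrt{\log(1/\varepsilon)}.$$

The expectation is over $G$ and $X$. For $N\ge3$ examples one may always take $\Lambda=\log N$.

### 4.2 Exact KL-divergence and the information plane

Let $U_G=GX+Z'$ with $Z'\sim\mathcal N(0,I_k)$ independent.

**Theorem 5.** *For every prior $Q$ and every $k\ge1$,*
$$0\le\mathcal I(\nu)-\mathbb E\,\mathcal I(G\nu)\lesssim\frac{1+\mathbb E\,\ell_Q(X)^2}{k}.$$
*For any label $Y$ jointly distributed with $X$, the same upper bound holds for $I(X;U|Y)-I(X;U_G|Y,G)$ and for $|I(Y;U)-I(Y;U_G|G)|$.*

A wide Gaussian encoder with short descriptions can therefore be narrowed, without using labels, while its position in the information plane barely moves.

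### 4.3 Generalization

In Sefidgaran et al. (2025), $\mathrm{MDL}(\mathbf Q)$ is the expected KL-divergence from the joint law of $n$ training and $n$ ghost latent variables to a prior $\mathbf Q$. The prior may depend on both samples and on the encoder. It must be *symmetric*, meaning invariant under label-preserving permutations of the latent variables. Let $\nu_y$ be the empirical law of the $N_y$ latent means with label $y$ among these $2n$ examples.

**Corollary 1.** *Let $G$ be independent of the samples and the encoder. Take $\delta=1$, and suppose $\rho\le1/8$ and $\varepsilon=2\log(2n)/k+5\rho<1$. Then some symmetric prior satisfies*
$$\mathrm{MDL}(\mathbf Q)\le\frac1{1-\varepsilon}\Big(\mathbb E\sum_yN_y\,\mathcal R(G\nu_y)+\frac{2n}k\Big).$$

*Proof.* Code the latent variables independently, each with the optimal mixture of its class. This prior is symmetric and costs at most $\mathbb E\sum_yN_y\mathcal R(\nu_y)$. Apply the second part of Theorem 1 to each class, using $\ell\le\log(2n)$. ∎

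The right-hand side can replace $\mathrm{MDL}(\mathbf Q)$ in Theorem 1 of that paper. The independence of $G$ matters: an encoder trained against a fixed projection could hide information in its kernel.

# Appendices

Appendix A lists what remains open. Appendix B contains the proofs.

## A Future directions

1. Our results cover fixed isotropic variances. The regularizer of Sefidgaran et al. (2025) also has a term for learned variances, which we do not treat.
2. We do not know whether the $\log k$ in $\rho$, or the factor $\sqrt{\log(1/\varepsilon)}$ in Theorem 4, is necessary.
3. Proposition 1 below uses an exact Gaussian integral. Whether sparse or fast transforms also achieve dimension $L/\varepsilon$ is open.

## B Proofs

We use three standard facts about a positive semidefinite matrix $V$. The first two follow from the Gaussian integral:
$$\mathbb Ee^{-\theta\operatorname{tr}GVG^\top}=\det(I+2\theta V/k)^{-k/2}\quad(\theta\ge0),\tag{4}$$
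$$\mathbb Ee^{\theta\operatorname{tr}GVG^\top}\le e^{2\theta\operatorname{tr}V}\quad(0\le\theta\operatorname{tr}V\le k/4).\tag{5}$$
The third is the pair of Chernoff bounds of Laurent and Massart (2000, Lemma 1). For $y>0$,
$$\mathbb P\Big(\operatorname{tr}GVG^\top>\big(1+2\sqrt{y/k}+2y/k\big)\operatorname{tr}V\Big)\le e^{-y},\qquad\mathbb P\big(\chi^2_n<n-2\sqrt{ny}\big)\le e^{-y}.\tag{6}$$

### B.1 Proof of Lemma 1

The sub-probability measures on $\mathbb R^d$ form a compact metrizable set in the vague topology. Since $\ell_Q\ge0$, Fatou's lemma shows that $Q\mapsto\mathbb E\ell_Q(X)$ is lower semicontinuous. Its minimum is finite. A minimizer $Q^*$ has mass one, since otherwise normalizing would improve it.

Let $F(c)=\int e^{\ell(x)-\|x-c\|^2/2}\nu(dx)$. Comparing $Q^*$ with $(1-t)Q^*+t\delta_c$ gives
$$\mathbb E\log\big(1-t+te^{\ell(X)-\|X-c\|^2/2}\big)\le0.$$
Divide by $t$ and let $t\downarrow0$. Monotone convergence gives $F(c)\le1$, which is (3) for $u=1$. Jensen's inequality gives the case $u<1$, and monotonicity gives $u>1$.

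Since $\int F\,dQ^*=1$, we have $F=1$ almost everywhere under $Q^*$. This identifies the law of $C$ and the conditional law of $X$. For such $c$, the inequality $F(c+v)\le1$ reads $\mathbb E[e^{\langle v,X-c\rangle}\mid C=c]\le e^{\|v\|^2/2}$ for all $v$. Hence the conditional covariance is at most $I$. ∎

The map $(G,Q)\mapsto\mathbb E_X\ell_Q(GX)$ is jointly lower semicontinuous, and $Q$ ranges over a compact set. So an optimal prior $Q_G$ for $G\nu$ can be chosen measurably in $G$ (Bertsekas and Shreve, 1978, Proposition 7.33). We write $\ell_G=\ell_{Q_G}$.

### B.2 Comparison with a random rescaling

For a positive random variable $T$, define
$$\Psi(T)=\sup_{\phi\in L^1(\nu)}\big\{\mathbb E\phi(X)-\log\mathbb E\beta_\phi(T)\big\},\qquad\beta_\phi(u)=\sup_c\int e^{\phi(x)-u\|x-c\|^2/2}\nu(dx).$$
For $T=1$ this is the dual form of $\mathcal R(\nu)$. The next result compares the projection with a rescaling of $X$ by one random scalar.

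**Proposition 1.** *Let $1\le m<k$ be an integer and $k\tau\sim\chi^2_{k-m}$. Put $s_j=j/(j+1)$. Then*
$$-\log\mathbb Ee^{-m\mathcal R(G\nu)}\ge\sum_{j=1}^m\Psi(s_j\tau).$$

*Proof.* **Step 1: sampling from a fitted component.** Let $P$ be the Gaussian law of $G$. Within this proof, draw $G$ from the law $\tilde P$ whose density with respect to $P$ is proportional to $e^{-m\mathcal R(G\nu)}$. Draw $C\sim Q_G$. Given $(G,C)$, draw $X_0,\dots,X_m$ independently from
$$e^{\ell_G(Gx)-\|Gx-C\|^2/2}\nu(dx).\tag{7}$$
By Lemma 1, each $X_j$ has law $\nu$ and is independent of $G$. Put $J=I(X_0;C|G)$ and $D'=\mathbb E\|GX_0-C\|^2$. Then $J+D'/2=\mathbb E_{\tilde P}\mathcal R(G\nu)<\infty$, and so
$$-\log\mathbb E_Pe^{-m\mathcal R(G\nu)}=D_{KL}(\tilde P\|P)+mJ+mD'/2.\tag{8}$$

Let $J_j=I(X_j;X_{<j})$. Data processing gives $I(X_j;G,X_{<j})\le I(X_j;G,C)=J$. Since $X_0$ is independent of $G$, the chain rule yields
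$$I(G;X_0,\dots,X_m)=\sum_{j=1}^m\big(I(X_j;G,X_{<j})-J_j\big)\le mJ-\sum_{j=1}^mJ_j.\tag{9}$$

**Step 2: integrating out $G$.** Let $\bar X_j$ be the average of $X_0,\dots,X_j$, and let
$$S_j=\sum_{i\le j}(X_i-\bar X_j)(X_i-\bar X_j)^\top.$$
Conditional independence gives $\mathbb E[S_m\mid G,C]=m\operatorname{Cov}(X_0\mid G,C)$. Therefore $\mathbb E\operatorname{tr}GS_mG^\top\le mD'$.

Apply the Donsker–Varadhan inequality to the law of $G$ given $X_0,\dots,X_m$, with reference $P$ and function $-\theta\operatorname{tr}GS_mG^\top$. Averaging and using (4) and (9), we get for every $\theta>0$
$$D_{KL}(\tilde P\|P)+mJ+\theta mD'\ge\sum_{j=1}^mJ_j+\frac k2\,\mathbb E\log\det\Big(I+\frac{2\theta S_m}k\Big).\tag{10}$$

Let $h_j=X_j-\bar X_{j-1}$ and $A_j=(I+S_{j-1}/k)^{-1}$. We have $S_0=0$ and $S_j=S_{j-1}+s_jh_jh_j^\top$. The matrix determinant lemma then gives
$$\frac k2\,\mathbb E\log\det(I+S_j/k)=\sum_{i=1}^jt_i,\qquad t_i=\frac k2\,\mathbb E\log\Big(1+\frac{s_i}k\,h_i^\top A_ih_i\Big)\in[0,\infty).\tag{11}$$
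Taking $\theta=1/2$ in (10) and using (8),
$$-\log\mathbb E_Pe^{-m\mathcal R(G\nu)}\ge\sum_{j=1}^m(J_j+t_j).\tag{12}$$

**Step 3: returning to isotropic components.** Fix $\phi$, a vector $b$ and a matrix $0\prec A\preceq I$. Write $q(x)=(x-b)^\top A(x-b)$. For $c\sim\mathcal N(b,(A^{-1}-I)/u)$,
$$\mathbb E_c\,e^{-u\|x-c\|^2/2}=\sqrt{\det A}\;e^{-uq(x)/2}.$$
Hence $\sqrt{\det A}\int e^{\phi-uq/2}d\nu\le\beta_\phi(u)$. Put $u=s_j\tau$ and average over $\tau$:
$$\sqrt{\det A}\int e^{\phi(x)}\Big(1+\frac{s_jq(x)}k\Big)^{-(k-m)/2}\nu(dx)\le\mathbb E\beta_\phi(s_j\tau).$$

Choose $b=\bar X_{j-1}$ and $A=A_j$, which are functions of $X_{<j}$. Apply the Donsker–Varadhan inequality to the law of $X_j$ given $X_{<j}$, with reference $\nu$. By (11), $-\frac12\mathbb E\log\det A_j=\frac1k\sum_{i<j}t_i$. Averaging and taking the supremum over $\phi$ gives
$$J_j+\frac{k-m}k\,t_j+\frac1k\sum_{i<j}t_i\ge\Psi(s_j\tau).$$
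Sum over $j$. The total coefficient of $t_i$ is $(k-i)/k\le1$, so (12) completes the proof. ∎

### B.3 Proof of Theorem 1

Write $\mathcal R=\mathcal R(\nu)$ and take $m=\lceil k\rho\rceil$. The assumption $\rho\le1/8$ forces $k>400$. It follows that
$$m\le2k\rho<k,\qquad\frac{\log(m+1)}m\le\rho,\qquad\frac{\log(2/\delta)}m\le\rho,\qquad m+2+2\sqrt k\le3k\rho.\tag{13}$$

**Lower deviation.** Let $\eta=2\sqrt{\log k/k}$, and define
$$\phi=\Big(1-\frac mk-\eta\Big)\ell-\min\Big\{\ell,\frac{2\ell^2}k\Big\},\qquad\omega=\Big(1-\frac mk-\eta-\tau\Big)_+.$$
Since $\omega\le1$ and $\omega\ell\le2\ell^2/k+k\omega^2/8$, we have $\phi\le\min(\tau,1)\ell+k\omega^2/8$. For $s\in(0,1]$ this implies $s\phi\le\min(s\tau,1)\ell+k\omega^2/8$. By (3),
$$\beta_{s\phi}(s\tau)\le e^{k\omega^2/8}.$$

By (6), $\mathbb P(\omega>y)\le e^{-k(\eta+y)^2/4}\le k^{-1}e^{-ky^2/4}$ for $y\ge0$. Integrating gives $\mathbb Ee^{k\omega^2/8}\le1+1/k$. Because $\mathbb E\phi\le\mathcal R$,
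$$\Psi(s\tau)\ge s\,\mathbb E\phi-1/k\ge\mathbb E\phi-(1-s)\mathcal R-1/k.$$
Now $\sum_{j\le m}(1-s_j)\le\log(m+1)$ and $\eta\le2\rho$. Proposition 1 and (13) give
$$-\frac1m\log\mathbb Ee^{-m\mathcal R(G\nu)}\ge\mathcal R-\mathbb E\min\Big\{\ell,\frac{2\ell^2}k\Big\}-5\rho\mathcal R-\frac1k.$$
Jensen's inequality gives the bound in expectation. By Markov's inequality, with probability at least $1-\delta/2$, the value $\mathcal R(G\nu)$ is at least the right-hand side minus $\log(2/\delta)/m$. This last term and $1/k$ are each at most $\rho$.

**Upper deviation.** Let $C$ be as in Lemma 1 and put $V=\mathbb E(X-C)(X-C)^\top$. Using $GC$ to describe $GX$ in (2) gives
$$\mathcal R(G\nu)\le\mathcal R+\tfrac12\big(\operatorname{tr}GVG^\top-\operatorname{tr}V\big).$$
Thus $\mathbb E\mathcal R(G\nu)\le\mathcal R$. By (6), with probability at least $1-\delta/2$,
$$\mathcal R(G\nu)\le\mathcal R+2\rho\operatorname{tr}V.\tag{14}$$
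Since $\operatorname{tr}V\le2\mathcal R$, the theorem follows. ∎

### B.4 Proof of Theorem 2

Keep the same $m$ and put $a=\Delta/2$. Definition 1 and (3) give $\beta_\ell(u)\le\min(u,1)^{-a}$. Hence
$$\Psi(s\tau)\ge\mathcal R-a\log(1/s)-\log\mathbb E\min(\tau,1)^{-a}.$$

Let $b=a+\sqrt k$. By (13), $k-m-2-2b\ge k-\Delta-3k\rho\ge k/8$. We have
$$\mathbb E\tau^{-b}=(k/2)^b\,\Gamma\big(\tfrac{k-m}2-b\big)\big/\Gamma\big(\tfrac{k-m}2\big).$$
Convexity of $\log\Gamma$ gives $(\log\Gamma)'(x)\ge\log(x-1)$ for $x>1$. Therefore
$$\log\mathbb E\tau^{-b}\le\int_0^b\log\frac k{k-m-2-2y}\,dy\le\frac{b(m+2+b)}{k-m-2-2b}.$$
Also $\mathbb E\tau^{-b}\ge1$, since $\mathbb E\tau\le1$. By Jensen's inequality,
$$\log\mathbb E\min(\tau,1)^{-a}\le\frac ab\log\big(2\,\mathbb E\tau^{-b}\big)\le\frac a{\sqrt k}+\frac{a(a+3k\rho)}{k-\Delta-3k\rho}\le\frac{\Delta^2}{4(k-\Delta)}+O(\rho\Delta).$$
Since $\sum_{j\le m}\log(1/s_j)=\log(m+1)$, Proposition 1, (13) and Markov's inequality bound the lower deviation as before.

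For the upper deviation, Lemma 1 and Definition 1 give $\mathbb Ee^{(1-s)\|X-C\|^2/2}\le s^{-\Delta/2}$. Apply Jensen's inequality and let $s\uparrow1$. This gives $\operatorname{tr}V\le\Delta$, and (14) finishes the proof. ∎

**Orthogonal projections.** For $k\le d$, write $G=(GG^\top)^{1/2}\Pi$. The matrix $\Pi$ has uniformly distributed orthonormal rows, and $\mathbb E[G^\top G\mid\Pi]=(d/k)\Pi^\top\Pi$. By (2),
$$\mathcal R(A\nu)=\inf_{P_{C|X}}\Big\{I(X;C)+\tfrac12\operatorname{tr}\big(A^\top A\;\mathbb E\operatorname{Cov}(X|C)\big)\Big\},$$
which is concave in $A^\top A$. Both deviation bounds above come from exponential moments that are convex in $G^\top G$. By Jensen's inequality they also hold for $\sqrt{d/k}\,\Pi$.

### B.5 Proof of Lemma 2

Fix $c$. Let $w=e^\ell\nu$ and $F(s)=\int e^{-s\|x-c\|^2/2}w(dx)$.

(i) If $\ell\le\Lambda$, then (3) gives $F(s)\le e^{(1-s)\Lambda}\le s^{-\Lambda}$.

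(ii) Let the affine hull of the support have dimension $r$. Projecting $c$ onto it can only increase $F$, so assume $c$ lies in it. Average (3), with $u=1$, over a Gaussian center in the hull with mean $c$ and variance $1/s-1$ per coordinate. This gives $s^{r/2}F(s)\le1$.

(iii) By (3), a ball of radius $\sqrt\kappa$ has $w$-mass at most $e^{\kappa/2}$. For $t\ge\sqrt\kappa$, the part of the support in $B(c,t)$ can be covered by $(4t/\sqrt\kappa)^\kappa$ such balls. Thus $w(B(c,t))\le(7\max\{1,t/\sqrt\kappa\})^\kappa$ for all $t$. With $\xi$ a standard exponential variable,
$$F(s)=\mathbb E\,w\big(B(c,\sqrt{2\xi/s})\big)\le7^\kappa s^{-\kappa/2}\big(1+\mathbb E(2\xi/\kappa)^{\kappa/2}\big)\le(100/s)^{\kappa/2}.$$
Here we used $\Gamma(x+1)\le x^x$ for $x\ge1$. So $F(s)\le s^{-4\kappa}$ for $s\le1/2$. For $s\in[1/2,1]$, convexity of $\log F$ and $F(1)\le1$ give
$$\log F(s)\le8\kappa(1-s)\log2\le6\kappa\log(1/s).\qquad∎$$

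### B.6 Proof of Theorem 3

Let $f(\lambda)=\lambda$ for $\lambda\le1$ and $f(\lambda)=1+\log\lambda$ for $\lambda\ge1$. Reverse water-filling gives $\mathcal R(\mathcal N(0,\Sigma))=\frac12\operatorname{tr}f(\Sigma)$.

Let $H$ be a uniformly random $d\times r$ matrix with orthonormal columns, independent of $A$. For $v>1$ put $\nu_H=\mathcal N(0,vHH^\top)$. Its optimal prior is $\mathcal N(0,(v-1)HH^\top)$, and $\ell(x)=\frac r2\log v+\|x\|^2/(2v)$ on the support. Hence $\Delta(\nu_H)=r$. For $v=2$, both $\mathcal R(\nu_H)$ and $L$ are of order $r$.

We have $\mathcal R(A\nu_H)=\frac12\operatorname{tr}f(vH^\top A^\top AH)$. Its average over $H$ is a symmetric, concave, nondecreasing function of the $k$ squared singular values of $A$. Their sum has expectation at most $d$. So the average over $A$ and $H$ is largest when all of them equal $d/k$.

In that case $H^\top A^\top AH$ has expected trace $r$. As $d\to\infty$ it converges in law to $W=G_0^\top G_0$, where $G_0$ is $k\times r$ with i.i.d. $\mathcal N(0,1/k)$ entries. Put
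$$g_v(\lambda)=f(v)+\lambda-1-f(v\lambda)\ge0.$$
By Fatou's lemma, the limit inferior of the average loss is at least $\frac12\mathbb E\operatorname{tr}g_v(W)$. Some fixed $H$ has at least the average loss, so it suffices to bound this quantity.

(a) For $\lambda\ge0$ we have $g_2(\lambda)\gtrsim(\lambda-1)^2/(1+|\lambda-1|)$. Direct computation gives $\mathbb E\operatorname{tr}(W-I)^2=r(r+1)/k$. Also $\mathbb E\|W-I\|_{\rm op}^p\lesssim(r/k)^{p/2}$ for $p=2,3$ (Vershynin, 2018, Theorem 4.6.1). By Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}g_2(W)\gtrsim\frac{\big(\mathbb E\operatorname{tr}(W-I)^2\big)^2}{r\,\mathbb E\big[\|W-I\|_{\rm op}^2+\|W-I\|_{\rm op}^3\big]}\gtrsim\frac{r^2}k.$$
For $\mathcal I$, replace $f(\lambda)$ by $\log(1+\lambda)$ and $g_2(\lambda)$ by $\log3+\frac23(\lambda-1)-\log(1+2\lambda)$. The argument is unchanged.

(b) As $v\to\infty$, $g_v(\lambda)\to\lambda-1-\log\lambda$. By Fatou's lemma and the strict form of Jensen's inequality,
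$$\liminf_{v\to\infty}\mathbb E\operatorname{tr}g_v(W)\ge-\mathbb E\log\det W>-\log\mathbb E\det W=-\sum_{i=0}^{r-1}\log\Big(1-\frac ik\Big)\ge\frac{r(r-1)}{2k}.$$
Take $v$ large, and then $d$ large. ∎

### B.7 Proof of Theorem 4

Use the variables of Appendix B.2 with $\tilde P=P$. The derivation of (10) applies to this choice for every $m\ge1$. Let $\Sigma=\operatorname{Cov}(X_0\mid G,C)$ and $D=\mathbb E\operatorname{tr}\Sigma$. By (1), $\mathbb E\ell_{\hat Q_G}(X)\le J+D/2$.

**Step 1: reduction to moments.** Describing $X_j$ by $\bar X_{j-1}$ in (2) gives $J_j\ge\mathcal R(\nu)-\frac12(1+1/j)D$. Take $\theta=1$ in (10) and use $\log(1+y)\ge y-y^2/2$. Since $\mathbb E\operatorname{tr}S_m=mD$,
$$J+D'\ge\mathcal R(\nu)+\frac D2-\frac{1+\log m}{2m}D-\frac{\mathbb E\operatorname{tr}S_m^2}{mk}.$$
On the other hand, $2J+D'=2\,\mathbb E\mathcal R(G\nu)\le2\mathcal R(\nu)$. Therefore
$$J+\frac D2-\mathcal R(\nu)\le\frac{1+\log m}{2m}D+\frac{\mathbb E\operatorname{tr}S_m^2}{mk}.\tag{15}$$

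Take $m\ge3$, and put $u=X_0-X_1$ and $v=X_2-X_3$. Then $D=\frac12\mathbb E\|u\|^2$. With $y_j=X_j-\mathbb E[X_j|G,C]$ we have $S_m\preceq\sum_{j=0}^my_jy_j^\top$, so
$$\mathbb E\operatorname{tr}S_m^2\le(m+1)\,\mathbb E\|u\|^4+m(m+1)\,\mathbb E\operatorname{tr}\Sigma^2.\tag{16}$$

**Step 2: comparison with independent points.** Let $\gamma_x$ be the responsibilities for the prior $Q$ in the hypothesis, and let $V_x=\int(x-c)(x-c)^\top\gamma_x(dc)$. By (1),
$$\ell_{GQ}(Gx)\le D_{KL}(\gamma_x\|Q)+\tfrac12\operatorname{tr}GV_xG^\top.$$
So (5) gives $\mathbb Ee^{\ell_{GQ}(GX)}\le e^{2\Lambda}$. Integrating (3) for $G\nu$ against $GQ$ gives $\mathbb Ee^{\ell_G(GX)-\ell_{GQ}(GX)}\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{\ell_G(GX)/2}\le e^\Lambda.\tag{17}$$

Let $\mathbb P_0=P\otimes\nu^{\otimes4}$ and $\zeta=\sum_{j=0}^3\ell_G(GX_j)$. By (7), the law of $(G,X_0,\dots,X_3)$ has density at most $e^\zeta$ with respect to $\mathbb P_0$. Hölder's inequality and (17) give $\mathbb Ee^{\zeta/8}\le e^\Lambda$. Thus any event $\mathcal E$ in these variables satisfies $\mathbb P(\mathcal E)\le e^{\Lambda-t/8}+e^t\,\mathbb P_0(\mathcal E)$ for all $t$. Choosing $e^t=\mathbb P_0(\mathcal E)^{-8/9}$ yields
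$$\mathbb P(\mathcal E)\le2e^\Lambda\,\mathbb P_0(\mathcal E)^{1/9}.\tag{18}$$

**Step 3: the moments.** Below, $0/0$ is read as $0$. The chi-square Chernoff bound gives $\mathbb P_0(\|u\|^2>y\|Gu\|^2)\le(e/y)^{k/2}$ for $y\ge1$. By (18), the ratio $\|u\|^2/\|Gu\|^2$ has eighth moment $O(1)$ when $K_0$ is large.

The definition of the responsibilities gives $\mathbb Ee^{\|GX_0-C\|^2/2-\ell_G(GX_0)}=1$. Together with (17), this shows $\mathbb E\|Gu\|^{16}\lesssim\Lambda^8$. By Cauchy–Schwarz,
$$\mathbb E\|u\|^8\lesssim\Lambda^4.$$

Next let $\xi=|\langle Gu,Gv\rangle-\langle u,v\rangle|/(\|u\|\|v\|)$. By polarization and (6), $\xi\lesssim\sqrt{y/k}+y/k$ outside an event of $\mathbb P_0$-probability $4e^{-y}$. By (18), $\mathbb E\xi^4\lesssim(\Lambda/k)^2$.

Lemma 1 gives $G\Sigma G^\top\preceq I$. Hence
$$\mathbb E\langle Gu,Gv\rangle^2=4\,\mathbb E\operatorname{tr}(G\Sigma G^\top)^2\le4D'\le8\Lambda.$$
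It follows that
$$4\,\mathbb E\operatorname{tr}\Sigma^2=\mathbb E\langle u,v\rangle^2\le2\,\mathbb E\langle Gu,Gv\rangle^2+2\,\mathbb E\big[\xi^2\|u\|^2\|v\|^2\big]\lesssim\Lambda+\Lambda^3/k.$$

Substituting these bounds into (15) and (16),
$$J+\frac D2-\mathcal R(\nu)\lesssim\Lambda\Big(\frac{\log m}m+\varepsilon+m\varepsilon^2\Big).$$
Choose $m=\lceil\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\rceil$, which is at least $3$ when $K_0$ is large. ∎

### B.8 Proof of Theorem 5

The quantity $\mathcal I(A\nu)$ is a concave function of $A^\top A$ (Reeves et al., 2018). This gives the first inequality. For $k<25$ the second follows from $\mathcal I(\nu)\le\mathbb E\ell_Q$. So let $k\ge25$, and assume for now that $\ell_Q(X)\le k/8$ almost surely.

**Step 1: replacing one row at a time.** For $0\le j<k$, let $B_j$ consist of the first $j$ rows of $G$ stacked on $\sqrt{(k-1-j)/k}\,I_d$. Let $\mathcal O_j=(B_j,B_jX+Z)$, with $Z$ standard Gaussian of the appropriate dimension, and let $e_j=X-\mathbb E[X|\mathcal O_j]$.

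Appending the block $I_d/\sqrt k$ to $B_j$ increases the information by at most $\mathbb E\|e_j\|^2/(2k)$. We compare this with appending the next row of $G$.

For a centered scalar $S$ observed in Gaussian noise, the first two derivatives of the information in the signal-to-noise ratio are $\frac12\mathbb E\operatorname{Var}(S|\cdot)$ and $-\frac12\mathbb E\operatorname{Var}(S|\cdot)^2$ (Guo et al., 2011). So the information at unit ratio is at least $\frac12\mathbb ES^2-\frac14\mathbb ES^4$. The next row of $G$ therefore adds at least
$$\frac{\mathbb E\|e_j\|^2}{2k}-\frac{3\,\mathbb E\|e_j\|^4}{4k^2}.$$
Independent isotropic observations combine by adding their signal-to-noise ratios, so the differences telescope:
$$\mathcal I(\nu)-\mathbb E\mathcal I(G\nu)\le\frac3{4k^2}\sum_{j=0}^{k-1}\mathbb E\|e_j\|^4.\tag{19}$$

**Step 2: bounding the posterior error.** Fix $j$. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal O_j$. Then $\mathbb E\|e_j\|^4\le\mathbb E\|X-X'\|^4$.

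Let $p_x$ be the density of $\mathcal O_j$ given $X=x$, and put $p=\int p_x\,\nu(dx)$ and $q=\int p_c\,Q(dc)$. A Gaussian integral gives
$$b(x,x'):=-\log\int\sqrt{p_xp_{x'}}\ \ge\ \frac{k-1}2\log\Big(1+\frac{\|x-x'\|^2}{4k}\Big).\tag{20}$$

With $\gamma_x$ and $V_x$ defined from $Q$ as in Appendix B.7, Jensen's inequality gives, on $X=x$,
$$\log\frac{p_x}q\le D_{KL}(\gamma_x\|Q)+\tfrac12\operatorname{tr}B_jV_xB_j^\top+\Big\langle Z,\;B_j\int(x-c)\gamma_x(dc)\Big\rangle.$$
Exponentiating and averaging over $Z$ adds at most another $\frac12\operatorname{tr}B_jV_xB_j^\top$ to the exponent. We have $\operatorname{tr}V_x\le2\ell_Q(x)\le k/4$, and (5) also holds for $B_j$ by Jensen's inequality. Hence $\mathbb E[p_x/q\mid X=x]\le e^{4\ell_Q(x)}$.

The triple $(X,X',\mathcal O_j)$ has density $p_xp_{x'}/p$ relative to $\nu\otimes\nu$ and the reference measure of $\mathcal O_j$. Writing $b=b(X,X')$, each of the variables
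$$T_0=b-\tfrac12\log\frac{p_Xp_{X'}}{p^2},\quad T_1=\log\frac{p_X}q-4\ell_Q(X),\quad T_2=\log\frac{p_{X'}}q-4\ell_Q(X'),\quad T_3=\log\frac qp$$
therefore satisfies $\mathbb Ee^{T_i}\le1$. Put
$$T=T_0+\tfrac12T_1+\tfrac12T_2+T_3=b-2\ell_Q(X)-2\ell_Q(X').$$
By convexity, $\mathbb Ee^{T/3}\le1$.

By (20), $\|X-X'\|^4\lesssim b^2e^{4b/(k-1)}$. Also $b\le k/2+T$. There are two cases.

- If $T\le k$, the bound is $O\big(\ell_Q(X)^2+\ell_Q(X')^2+T_+^2\big)$.
- If $T>k$, then $b\le3T/2$, and the bound is $O(T^2e^{T/4})=O(e^{T/3})$.

So $\mathbb E\|e_j\|^4\lesssim1+\mathbb E\ell_Q^2$, and (19) gives the claim.

**Step 3: removing the bound on $\ell_Q$.** Let $\alpha=\mathbb P(\ell_Q(X)>k/8)\le64\,\mathbb E\ell_Q^2/k^2$. Let $\nu'$ be $\nu$ conditioned on the complementary event; if $\alpha=1$, omit the terms involving $\nu'$. Revealing the event gives
$$\mathcal I(\nu)\le h(\alpha)+(1-\alpha)\mathcal I(\nu')+\mathbb E\big[\ell_Q\mathbf 1_{\ell_Q>k/8}\big],\qquad\mathcal I(G\nu)\ge(1-\alpha)\mathcal I(G\nu'),$$
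where $h$ is the binary entropy. We have $h(\alpha)\le k\alpha+e^{-k}$ and $\mathbb E[\ell_Q\mathbf 1_{\ell_Q>k/8}]\le8\,\mathbb E\ell_Q^2/k$. Applying Steps 1 and 2 to $\nu'$ proves the bound for $\nu$.

Finally, apply this bound to each conditional law of $X$ given $Y$, with the same $Q$, and average over $Y$. This gives the statement for $I(X;U|Y)$. The statement for $I(Y;U)$ follows from the identity $I(Y;U)=I(X;U)-I(X;U|Y)$ and its analogue for $U_G$ given $G$. ∎
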